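# Dying Experts with Many Lives: Efficient Algorithms Beyond Resetting

Claude

*Autonomous unpublished manuscript*

**Abstract.** With $K$ sleeping experts and $T$ rounds, the minimax ranking regret is of order $\sqrt{TK\log K}$. An efficient algorithm attains this rate when experts die and never return, and none is believed to exist when they come and go freely. We ask how often experts may return before optimal regret becomes computationally hard. Up to a factor of $\log\log K$, the answer is $\log K$ lives per expert. For adversarial losses and adversarial, unannounced availability with $n$ lives in total, we give a polynomial-time algorithm with regret $\sqrt{(T/2)(K\ln K+O(n\ln\ln K))}$. The previous efficient guarantee, obtained by resetting Hedge, is $O(\sqrt{Tn\log K})$. With $o(\log K/\log\log K)$ lives per expert, our algorithm is asymptotically minimax optimal, including the leading constant. With $\omega(\log K)$ lives per expert, no efficient algorithm attains the minimax rate, assuming that random 3-CNF formulas are hard to refute.

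## 1 Introduction

In the sleeping experts game, Learner repeatedly spreads probability over whichever experts Nature has made available. Its *ranking regret* is its excess loss over the best ordering of the experts, where an ordering always follows its first available expert. Kleinberg et al. (2010) showed that the minimax ranking regret is $\Theta(\sqrt{TK\log K})$. Their algorithm runs Hedge on all $K!$ orderings, and Kanade and Steinke (2014) gave evidence that it has no efficient substitute. Shayestehmanesh et al. (2019) isolated a tractable case, *dying experts*, in which nobody wakes up again. The minimax rate is the same there, but it can be attained efficiently.

Many applications fall between these cases. An advertiser renews a lapsed contract, or a disqualified model is repaired and reinstated. Each expert then has a few *lives*. How many lives can experts have before the optimal regret is out of reach of efficient algorithms?

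The known efficient method is to reset Hedge whenever availability changes. With $r$ lives per expert it has regret $O(\sqrt{rTK\log K})$, which is optimal only for bounded $r$. The reason is that whenever the expert followed by the best ordering dies, Learner pays $\log K$ to identify its heir. For dying experts, this price drops to a constant on average if the order of dying is known in advance. In our setting nothing is announced, and Nature may use a new order every time.

We show that Learner can nevertheless avoid almost all of this price after an expert's first life. Nature can make deaths unpredictable, or it can make them hit one ordering often, but it cannot keep doing both. If an ordering is hit often, then its heirs die soon after one another, and heirs that die close together in time are close together in the ordering. The same holds in their later lives. We learn this pattern by online semidefinite programming, from the availability sequence alone, and use it to decide where the weight of a dying expert should go.

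**Contributions.** We first prove a structural result on the heirs of an arbitrary ordering (Theorem 1). It leads to our main result, an efficient algorithm with regret
$$\sqrt{(T/2)\bigl(K\ln K+O(n\ln\ln K)\bigr)}$$
in every game with at most $n$ lives (Theorem 4). Adapting known reductions, we show that efficient algorithms must suffer regret $\Omega(\sqrt{nT})$ under a standard average-case assumption (Theorem 3). These bounds are within a factor of $O(\sqrt{\log\log K})$ of each other once the minimax lower bound is taken into account. They place the number of lives that can be had for free between $\log K/\log\log K$ and $\log K$ per expert (Corollary 1). Section 5 presents the algorithm.

Results that are only sketched in the main text are proved in full in the appendix.

## 2 Background and related work

In round $t$, Nature reveals a non-empty set $E_a^t\subseteq[K]$ of awake experts. Learner plays a distribution $p_t$ on $E_a^t$, observes losses $\ell_{x,t}\in[0,1]$ for $x\in E_a^t$, and suffers $\hat\ell_t=\sum_x p_{x,t}\ell_{x,t}$. Nature may be adaptive. Let $\Pi$ be the set of orderings of $[K]$, and let $\sigma^t(\pi)$ be the first expert of $\pi$ that is awake in round $t$. The ranking regret is
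$$R_\Pi(1,T)=\sum_{t=1}^T\hat\ell_t-\min_{\pi\in\Pi}\sum_{t=1}^T\ell_{\sigma^t(\pi),t}.$$

A *life* of an expert is a maximal interval of rounds in which it is awake. Throughout, $K\ge3$, and $n\ge K$ is an upper bound on the total number of lives. We call $r=n/K$ the number of lives per expert. Dying experts satisfy the bound $n=K$.

We process the change from $E_a^t$ to $E_a^{t+1}$ one expert at a time, with wake-ups before deaths, so that somebody is always awake. Each such step is an *event*. The number $m$ of events is at most $2n$. The events cut the rounds into $m+1$ *days*, some of which may be empty.

**Related work.** The closest work is that of Shayestehmanesh et al. (2019). Their analysis of Resetting-Hedge also applies when experts return, and gives $O(\sqrt{Tn\log K})$. We know of no better efficient bound in terms of $n$. Their algorithms HPU and HPK pass the weight of a dying expert to the survivors, either evenly or according to a known order of dying. Ours follows this template with a learned rule.

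Moving weight between experts is a standard tool for tracking (Herbster and Warmuth, 1998; Mourtada and Maillard, 2017). Bousquet and Warmuth (2002) reduce the price of returning to an expert to roughly the logarithm of the number of experts that the comparator uses. This does not help here, because an ordering may use all $K$.

Other efficient algorithms for sleeping experts assume stochastic availability (Kanade et al., 2009), settle for approximate regret (Emamjomeh-Zadeh et al., 2021), or allow only two awake experts at a time (Hazan et al., 2012). From the last paper we take the idea of relaxing an ordering to a semidefinite matrix through a dyadic decomposition. We learn our matrices with the log-determinant regularizer, as in Christiano (2014), Awasthi et al. (2015) and Moridomi et al. (2017). Our hardness proof combines the encoding of disjunctions by orderings of Kanade and Steinke (2014) with the refutation method of Daniely et al. (2013) and Daniely and Shalev-Shwartz (2016).

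## 3 Heirs of an ordering

In this section we show that most heirs of an ordering can be located with the help of a few small matrices. Let $\Lambda=\lceil\log_2K\rceil+1$. In this section and in Section 5.2 we assume $K\ge\Lambda^{15}$, which holds for all $K$ above an absolute constant.

Cut the sequence of events into *epochs* of $K\Lambda$ events. Cut each epoch into *windows* of $w=\Lambda^{15}$ events, and each window into *batches* of $\Lambda^2$ events. The last piece of each cut may be shorter. A piece closes just after its last event, and the next piece opens at once. An epoch has at most $N=\lceil K\Lambda/w\rceil\le2K/\Lambda^{14}$ windows and at most $\lceil K/\Lambda\rceil\le 2K/\Lambda$ batches.

An awake expert is a *veteran* if it has been awake ever since the current window opened. Otherwise it is a *newcomer*. There are at most $w$ newcomers, so they are cheap to identify.

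Fix an ordering $\pi$. Its *champion* is the first veteran in $\pi$. A *succession* is an event at which the champion dies and some veteran remains. The first remaining veteran in $\pi$ is the *heir*. The succession is *short* if the heir dies later in the same batch. At most one succession per batch is not short.

The following objects do not depend on $\pi$, and Learner can maintain them. Fix an epoch and number its windows $\tau=1,2,\dots$. Let $S_\tau$ be the set of experts awake when window $\tau$ opens, and let $C_\tau\subseteq S_\tau$ be those that do not die in it.

- **Cohorts.** The *age* of $x\in S_\tau$ is the number of earlier windows of the epoch that opened during its current life. Its *class* is $k=\lfloor\log_2(\text{age}+1)\rfloor$. Its *cohort* is $\kappa_\tau(x)=(\tau,k)\in[N]\times\{0,\dots,\Lambda-1\}$. Each cohort $\kappa$ has a formal copy $\bar\kappa$.
- **Records.** Each expert starts the epoch with the *record* $\{\circ\}$, where $\circ$ is a special symbol. When window $\tau$ closes, every $x\in S_\tau\setminus C_\tau$ adds the copy of $\kappa_\tau(x)$ to its record. A record that now has more than $\Lambda$ elements is reset to $\{\circ\}$. We write $H_\tau(x)$ for the record of $x$ when window $\tau$ opens.

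Consider symmetric matrices indexed by the cohorts, their copies and $\circ$. Their order is $D=2N\Lambda+1\le5K/\Lambda^{13}$. Let $\mathcal X$ be the set of those that are positive semidefinite with all entries in $[0,1]$. For $X\in\mathcal X$ and $x\in S_\tau$, define
$$\operatorname{score}_\tau(x;X)=4\Lambda^2\sum_{j\in H_\tau(x)}X_{\kappa_\tau(x),j},\qquad \operatorname{load}_\tau(X)=\sum_{x\in S_\tau}\operatorname{score}_\tau(x;X).$$
A small load means that few experts have a large score.

**Theorem 1.** *Fix an ordering and an epoch with $m'$ events. There exist matrices $X^0,\dots,X^{\Lambda-1}\in\mathcal X$, a label $d(s)\in\{0,\dots,\Lambda-1\}$ for each short succession $s$, and a set of "heavy" windows containing at most $4K/\Lambda$ events in total, such that:*

*(a) $\operatorname{load}_\tau(X^d)\le2^d\Lambda^{21}$ for all $\tau$ and $d$;*

*(b) if a short succession $s$ lies in a window $\tau$ that is not heavy, its heir $y$ has $\operatorname{score}_\tau(y;X^{d(s)})\ge1$;*

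*(c) $\sum_sd(s)\le K(\Lambda-1)+m'$.*

*Proof Sketch.* The heir of a short succession precedes everybody who survives the window. It cannot precede the first survivor of an earlier window that it also survived. This confines its position in the ordering to an interval that depends only on its cohort. Over one life and one class, these intervals are disjoint.

We cut the intervals into dyadic pieces. The matrix $X^d$ records which pieces meet a piece from the expert's record that is at most $2^d$ times longer. Disjointness bounds the load. When an heir needs label $d$, its record afterwards locates it $2^d$ times more precisely, so the labels telescope. ∎

Thus an heir with label $d$ is one of $2^d\Lambda^{21}$ candidates. The factors $2^d$ account for about $\log_2K$ bits per expert and one more bit per event. The matrices depend on the ordering, but their order is so much smaller than $K$ that learning them will cost little.

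## 4 Regret bounds for unrestricted and efficient learners

### 4.1 Unrestricted learners

Without limits on computation, extra lives do not change the minimax regret asymptotically. The order of the next bound is due to Kleinberg et al. (2010) and Shayestehmanesh et al. (2019). We record the constant for later comparison.

**Theorem 2.** *Let $K\to\infty$ and $T\ge K^2$. For every $n\ge K$, the minimax ranking regret with at most $n$ lives is $(1+o(1))\sqrt{(T/2)K\ln K}$.*

*Proof Sketch.* For the upper bound, run Hedge on $\Pi$. For the lower bound, use $K$ days of random losses and kill the best expert of each day. ∎

Resetting-Hedge really does lose a factor of $\sqrt r$ against this benchmark. For an integer $r$ with $T/r\ge K^2$, take a dying experts game of $T/r$ rounds on which it has regret $\Omega(\sqrt{(T/r)K\log K})$, and play that game $r$ times. The algorithm repeats its moves and the best ordering stays the same, so the regrets add up to $\Omega(\sqrt{rTK\log K})$.

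### 4.2 Efficient learners

A random $k$-CNF formula on $v$ variables has $\mu$ independent, uniformly random clauses, each on $k$ distinct variables. An algorithm *$\epsilon$-refutes* such formulas if two conditions hold. On a random formula, it outputs "typical" with probability $1-o(1)$. On every formula in which a $1-\epsilon$ fraction of the clauses can be satisfied, it outputs "typical" with probability at most $1/4$.

**Assumption 1.** *There is $a>0$ such that, for every $\epsilon>0$ and every $\mu=\mu(v)$ between $v$ and $v^{1+a}$, no randomized polynomial-time algorithm $\epsilon$-refutes random 3-CNF formulas with $\mu$ clauses.*

This is the hypothesis of Feige (2002), extended to superlinear $\mu$ as in Daniely et al. (2013). Known polynomial-time algorithms need about $v^{3/2}$ clauses.

**Theorem 3.** *Fix $k\ge3$, and let $v\le\mu\le T\le\operatorname{poly}(v)$. Suppose that a polynomial-time, possibly randomized learner has expected ranking regret at most $4^{-k}\sqrt{\mu T}/70$ in every game with $2v+1$ experts, $T$ rounds and at most $k\mu+1$ lives. Then random $k$-CNF formulas with $v$ variables and $\mu$ clauses can be $2^{-k-3}$-refuted in polynomial time.*

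*Proof Sketch.* The experts are the literals and one default expert. On day $j$, a hidden coin decides whether to wake the $j$th clause or a fresh random clause. The losses slightly favor the literals in the first case and the default expert in the second. A good assignment gives an ordering whose choices correlate with the coins. For a random formula, the awake sets reveal nothing about the coins. ∎

Under Assumption 1, efficient learners therefore suffer regret $\Omega(\sqrt{T(K\log K+n)})$ for $n$ up to a fixed power of $K$ above one and polynomial $T\ge\max\{n,K^2\}$. Taking $k$ large extends this to any polynomial $n$, under the random $k$-SAT assumption of Daniely and Shalev-Shwartz (2016). Our main result nearly matches this bound.

**Theorem 4.** *There are an absolute constant $C$ and a deterministic algorithm that, given $K$, $T$ and $n$, guarantees*
$$R_\Pi(1,T)\le\sqrt{(T/2)\,(K\ln K+Cn\ln\ln K)}$$
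*in every game with at most $n$ lives. It uses $O(K)$ arithmetic operations per round and $\operatorname{poly}(K)$ per event.*

The proof is given in Section 5.

**Corollary 1.** *Let $K\to\infty$, $T\ge K^2$ and $n=rK$.*

1. *If $r=O(\log K/\log\log K)$, an efficient algorithm is within a constant factor of the minimax regret. If $r=o(\log K/\log\log K)$, the factor is $1+o(1)$.*
2. *If $r=\omega(\log K)$ and Assumption 1 holds, no polynomial-time algorithm is within a constant factor of the minimax regret, already for $T=K^2$.*

*Proof.* Part 1 follows from Theorems 2 and 4. For part 2, take $k=3$, $v=\lfloor(K-1)/2\rfloor$ and $\mu=\lfloor(K\min\{r,\ln^2K\}-1)/3\rfloor$. Regret $O(\sqrt{TK\log K})$ is then $o(\sqrt{\mu T})$, so Theorem 3 contradicts Assumption 1. ∎

## 5 An efficient algorithm for experts with many lives

The algorithm has two parts. The first plays the game, given a forecast of the heir at each death. The second produces the forecasts and never looks at the losses.

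### 5.1 Hedge with a forecast

Let $Y$ be the current set of veterans, or $\{\bot\}$ if there are none. In the latter case we regard $\bot$ as the champion of every ordering. For $y\in Y$, let $A(y)$ consist of the newcomers together with $y$, omitting $\bot$. An ordering with champion $y$ plays an expert of $A(y)$, and $1\le|A(y)|\le w+1$.

As in HPU, we keep a weight $h_y$ for past days and a factor $c_z$ for the current day.

> **Algorithm 1: Hedge-Perm-Forecast (HPF)**
>
> Start with $h$ uniform on $Y$, of total weight 1, and with all $c_z=1$.
>
> **In round $t$:**
> 1. Play $p_{z,t}\propto\sum_{y\in Y:\,z\in A(y)}h_yc_z/|A(y)|$.
> 2. Set $c_z\leftarrow c_ze^{-\eta\ell_{z,t}}$ for each awake $z$.
>
> **At event $s$:**
> 1. Set $h_y\leftarrow h_y\sum_{z\in A(y)}c_z/|A(y)|$ for each $y\in Y$. Reset all $c_z$ to 1.
> 2. Apply the event. If a veteran $x$ died and others remain, obtain a distribution $q_s$ on the remaining veterans and add $h_xq_s(y)$ to each $h_y$. If the last veteran died, move its weight to $\bot$.
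> 3. If a new window opens, spread the total weight evenly over the awake experts.

The size $|A(y)|$ is the same for all $y\in Y$. Hence $p_{z,t}$ is proportional to $h_zc_z$ for a veteran and to $c_z\sum_yh_y$ for a newcomer, and a round takes $O(K)$ operations.

Write $Q(\pi)=\sum_s\ln(1/q_s(y_s))$, where $s$ ranges over the successions of $\pi$ and $y_s$ is the heir.

**Theorem 5.** *If $\nu$ windows open during the game, then for every $\pi\in\Pi$, HPF satisfies*
$$\sum_{t=1}^T\bigl(\hat\ell_t-\ell_{\sigma^t(\pi),t}\bigr)\le\frac{Q(\pi)+\nu\ln K+(m+1)\ln(w+1)}{\eta}+\frac{\eta T}{8}.$$

*Proof.* Let $W=\sum_{y\in Y}h_y\sum_{z\in A(y)}c_z/|A(y)|$. Initially $W=1$, and events do not change $W$. Round $t$ multiplies $W$ by $\sum_zp_{z,t}e^{-\eta\ell_{z,t}}$, which is at most $e^{-\eta\hat\ell_t+\eta^2/8}$ by Hoeffding's lemma.

Apply step 1 of the event rule once more at the end of the game, and follow the weight $h$ of the current champion of $\pi$. Each day multiplies it by at least $e^{-\eta L}/(w+1)$, where $L$ is the loss of $\pi$ on that day. A succession $s$ multiplies it by at least $q_s(y_s)$. The opening of a window, including the first, multiplies it by at least $1/K$. Nothing else decreases it. This weight ends up at most $W$, and taking logarithms gives the claim. ∎

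### 5.2 Learning the forecast

For each $d\in\{0,\dots,\Lambda-1\}$ we maintain a list of experts that may die in the current batch. The list is trained on the deaths that it fails to contain. Learner cannot tell which of these were deaths of champions. This does no harm: scores are nonnegative, so the other deaths cannot lower the total score of the matrix $X^d$ from Theorem 1.

Set $\delta=\Lambda^{-3}$ and $\alpha=\Lambda^{-11}$.

> **Algorithm 2: List $d$** (restarted in each epoch)
>
> **When batch $i$ of the epoch opens, in window $\tau$:**
> 1. Let $\mathcal X_i=\{X\in\mathcal X:\operatorname{load}_{\tau'}(X)\le2^d\Lambda^{21}\text{ for all }\tau'\le\tau\}$.
> 2. Let $X_i$ maximize $F_i(X)=\ln\det(I+X)+\alpha\sum_{j<i}g_j(X)$ over $\mathcal X_i$.
> 3. Output a list $L_i^d\subseteq S_\tau$ that contains every $x$ with $\operatorname{score}_\tau(x;X_i)\ge2\delta$ and no $x$ with $\operatorname{score}_\tau(x;X_i)<\delta$.
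>
> **When the batch closes:**
> 1. Let $U_i$ be the set of experts in $S_\tau\setminus L_i^d$ that died during the batch.
> 2. Define the linear function $g_i(X)=\sum_{x\in U_i}\operatorname{score}_\tau(x;X)$.

The gap between the two thresholds allows the convex program to be solved approximately.

Suppose that a veteran dies at event $s$ of batch $i$, leaving a non-empty set $Y$ of veterans. We let $q_s$ be the average of the uniform distributions on the $\Lambda+1$ sets
$$Y,\quad Y\cap L_i^0,\quad\dots,\quad Y\cap L_i^{\Lambda-1},$$
where an empty set is replaced by $Y$.

**Theorem 6.** *These forecasts can be computed in $\operatorname{poly}(K)$ time per event. For every sequence of $m$ events and every ordering $\pi$,*
$$Q(\pi)\le K\ln K+O(K+m\ln\ln K).$$

*Proof Sketch.* The matrix $X^d$ is always feasible, and it scores at least 1 on each heir with label $d$ outside the heavy windows. Learner's matrices score almost nothing on experts outside the list. The regret bound for the log-determinant regularizer therefore limits the number of missed heirs to $O(K/\Lambda)$ per epoch. Each costs $O(\Lambda)$. A listed heir costs $d\ln2+O(\ln\Lambda)$, and Theorem 1(c) bounds the sum of the labels. ∎

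*Proof of Theorem 4.* Suppose $K\ge\Lambda^{15}$. There are at most $1+m/(K\Lambda)$ epochs, so $\nu\ln K=O(K+m)$. Also, $\ln(w+1)=O(\ln\ln K)$, $m\le2n$ and $K\le n$. By Theorem 6, the numerator in Theorem 5 is at most
$$\Gamma=K\ln K+Cn\ln\ln K$$
for a suitable $C$. For the finitely many remaining $K$, uniform forecasts make the numerator $O(n)$, so the same bound holds after enlarging $C$. Choosing $\eta=\sqrt{8\Gamma/T}$ gives regret at most $\sqrt{T\Gamma/2}$. ∎

**Remarks on the parameters.** Only $\eta$ depends on $T$ and $n$, so one run of the forecaster can serve copies of HPF with different learning rates. We have not optimized the powers of $\Lambda$. With the present ones, the improvement over resetting is asymptotic in $K$ and is not a practical one.

## 6 Conclusion

Dying experts remain tractable at the optimal rate well beyond a bounded number of lives. Inside the square root of the regret bound, an efficient learner pays $\ln K$ once per expert and $O(\log\log K)$ per life. Under Assumption 1, it must pay a constant per life. We do not know whether the factor $\log\log K$ can be removed, which would place the threshold at exactly $\Theta(\log K)$ lives. It would also be useful to find a forecaster that avoids semidefinite programming.

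## A Proofs for Section 3

Fix the ordering and the epoch. Let $u(x)\in\{0,\dots,K-1\}$ be the position of expert $x$ in the ordering, with 0 first.

A *dyadic interval of level* $\lambda\in\{0,\dots,\Lambda-1\}$ is a subset of $\{0,\dots,2^{\Lambda-1}-1\}$ of the form $\{i2^\lambda,\dots,(i+1)2^\lambda-1\}$. Two dyadic intervals are nested or disjoint. The maximal dyadic intervals inside any interval partition it, and at most two of them have the same level.

For a window $\tau$ and a cohort $\kappa=(\tau,k)$, put
$$\theta_\tau=\min_{x\in C_\tau}u(x),\qquad \phi_\kappa=\max\{\theta_{\tau'}:\tau'\ge1,\ \tau-2^k<\tau'<\tau\},$$
where an empty minimum is $K$ and an empty maximum is 0. Let
$$J_\kappa=\{i\in\mathbb Z:\phi_\kappa\le i<\theta_\tau\}.$$
If window $\tau$ never opens, let $J_\kappa=\emptyset$. Let $\mathcal J_\kappa=\mathcal J_{\bar\kappa}$ be the family of maximal dyadic intervals inside $J_\kappa$. Let $\mathcal J_\circ$ consist of the single interval of level $\Lambda-1$.

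### A.1 Three lemmas

**Lemma 1.**

*(i) If $y$ is the heir of a short succession in window $\tau$, then $y\in S_\tau\setminus C_\tau$ and $u(y)\in J_{\kappa_\tau(y)}$.*

*(ii) Suppose that windows $\tau'<\tau$ open during the same life of an expert, and that the expert has class $k$ in both. Then $J_{(\tau',k)}$ and $J_{(\tau,k)}$ are disjoint.*

*Proof.* (i) The heir is a veteran and dies in the window, so $y\in S_\tau\setminus C_\tau$. Every member of $C_\tau$ is a veteran at the time of the succession, so $u(y)<\theta_\tau$. If $y$ has class $k$, its age is at least $2^k-1$. Hence $y\in C_{\tau'}$, and so $u(y)\ge\theta_{\tau'}$, whenever $\tau-2^k<\tau'<\tau$. This gives $u(y)\ge\phi_{(\tau,k)}$.

(ii) The two ages differ by $\tau-\tau'$, and both lie in $[2^k-1,2^{k+1}-2]$. Thus $\tau-\tau'<2^k$, and so $\phi_{(\tau,k)}\ge\theta_{\tau'}$. ∎

For a cohort $\kappa$, and for $j$ equal to $\circ$ or to the copy of a cohort, define
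$$Z^d(\kappa,j)=\#\bigl\{(B,B')\in\mathcal J_\kappa\times\mathcal J_j:\ B\cap B'\ne\emptyset,\ |B'|\le2^d|B|\bigr\}.$$

**Lemma 2.** *For each $d$ there are vectors $f_\kappa$ and $f_j$, with nonnegative coordinates and Euclidean norm at most 1, such that $Z^d(\kappa,j)=4\Lambda^2\langle f_\kappa,f_j\rangle$ for all $\kappa$ and $j$.*

*Proof.* Index the coordinates by triples $(\lambda,\lambda',P)$, where $\lambda'\le\lambda+d$ and $P$ is a dyadic interval of level $\max\{\lambda,\lambda'\}$. Let $2\Lambda f_\kappa(\lambda,\lambda',P)$ be the number of members of $\mathcal J_\kappa$ of level $\lambda$ inside $P$. Let $2\Lambda f_j(\lambda,\lambda',P)$ be the number of members of $\mathcal J_j$ of level $\lambda'$ inside $P$.

Dyadic intervals of levels $\lambda$ and $\lambda'$ meet exactly when some such $P$ contains both, and then $P$ is unique. This proves the identity. For fixed $(\lambda,\lambda')$, the counts sum to at most 2 over $P$, so their squares sum to at most 4. There are at most $\Lambda^2$ pairs $(\lambda,\lambda')$, which gives the bound on the norms. ∎

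**Lemma 3.** *Let $M_\tau^d=\sum_{x\in S_\tau}\sum_{j\in H_\tau(x)}Z^d(\kappa_\tau(x),j)$. Then $\sum_\tau M^d_\tau\le4K\Lambda^42^d$.*

*Proof.* Group the pairs $(\tau,x)$ with $x\in S_\tau$ by the life of $x$ during which $\tau$ opens and by the class of $x$ in $\tau$. At most $K+K\Lambda\le2K\Lambda$ lives meet the epoch, and there are $\Lambda$ classes. So there are at most $2K\Lambda^2$ groups.

Fix a group. The record $H_\tau(x)$ is the same throughout the group, because a record does not change at the close of a window that its expert survives. The record has at most $\Lambda$ elements $j$, and each $\mathcal J_j$ has at most $2\Lambda$ members $B'$.

Fix $j$ and $B'$. By Lemma 1(ii), the intervals $B\in\mathcal J_{\kappa_\tau(x)}$, taken over the whole group, are pairwise disjoint. If one of them contains $B'$, no other meets $B'$. Otherwise all that meet $B'$ lie inside it, and at most $2^d$ of these have size at least $2^{-d}|B'|$. In both cases $B'$ is counted at most $2^d$ times. Each group therefore contributes at most $2\Lambda^22^d$. ∎

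### A.2 Proof of Theorem 1

Call window $\tau$ *heavy* if $M_\tau^d>2^d\Lambda^{21}$ for some $d$. By Lemma 3, each $d$ accounts for at most $4K/\Lambda^{17}$ heavy windows. Hence the heavy windows contain at most $\Lambda\cdot w\cdot4K/\Lambda^{17}=4K/\Lambda$ events.

For each $d$, take the vectors of Lemma 2 and replace $f_{(\tau,k)}$ by zero whenever $\tau$ is heavy. The vectors of the copies are left unchanged. Let $X^d$ be the Gram matrix of the resulting vectors. Then $X^d\in\mathcal X$. Its load is 0 in a heavy window and $M_\tau^d\le2^d\Lambda^{21}$ in any other window $\tau$. This proves (a).

Define the *resolution* of an expert $y$ as the least level of an interval that contains $u(y)$ and belongs to $\mathcal J_j$ for some $j$ in the current record of $y$. Every record contains $\circ$, so the resolution is well defined and lies in $\{0,\dots,\Lambda-1\}$.

Let $s$ be a short succession in window $\tau$, with heir $y$, and put $\kappa=\kappa_\tau(y)$. By Lemma 1(i), some $B\in\mathcal J_\kappa$ contains $u(y)$. Let $\lambda$ be its level. Let $\rho$ be the resolution of $y$ when $\tau$ opens, attained by $B'\in\mathcal J_j$ with $j\in H_\tau(y)$. Set
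$$d(s)=\max\{\rho-\lambda,0\}.$$
The pair $(B,B')$ is counted in $Z^{d(s)}(\kappa,j)$. If $\tau$ is not heavy, it follows that $\operatorname{score}_\tau(y;X^{d(s)})\ge1$. This proves (b).

An heir remains champion until it dies or the window closes, and after dying it is no longer a veteran. So $y$ is an heir at most once in window $\tau$. When the window closes, $\bar\kappa$ is added to its record, which lowers its resolution by $d(s)$. The resolution rises only when the record is reset, and then by at most $\Lambda-1$. If the record of $y$ is reset $e_y$ times, the labels of its successions therefore sum to at most $(\Lambda-1)(1+e_y)$. Each reset requires $\Lambda$ additions, and each addition comes from a different death. Hence $\sum_ye_y\le m'/\Lambda$, and summing over $y$ proves (c). ∎

## B Proofs for Section 4

### B.1 Proof of Theorem 2

Hedge on $\Pi$ has regret at most $\sqrt{(T/2)\ln K!}\le\sqrt{(T/2)K\ln K}$.

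For the lower bound, let $G(k,b)$ be the expected maximum of $k$ independent sums of $b$ uniform random signs. Theorem 7 of Orabona and Pál (2015) implies that $G(k,b)\ge(1-o(1))\sqrt{2b\ln k}$ whenever $k\to\infty$ and $(\ln k)/b\to0$.

Use $K$ days of length $b=\lfloor T/K\rfloor\ge K$, and give zero losses in any leftover rounds. All experts start awake, and all other losses are independent and uniform on $\{0,1\}$. After each day but the last, an awake expert with the least loss on that day dies. This game has $K$ lives.

Learner's expected loss is $b/2$ per day. The order of dying, used as an ordering, has expected loss $b/2-G(k,b)/2$ on the day with $k$ awake experts. Since $G\ge0$, the expected regret is at least
$$\frac12\sum_{\sqrt K\le k\le K}G(k,b)\ge(1-o(1))\,K\sqrt{(b/2)\ln K}=(1-o(1))\sqrt{(T/2)K\ln K}.\qquad∎$$

### B.2 Proof of Theorem 3

Put $\varepsilon=2^{-k}$, $b=\lfloor T/\mu\rfloor$ and $\beta=\varepsilon/(6\sqrt b)$. The experts are the $2v$ literals and a default expert $0$, which is always awake.

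**The test.** Given a formula, simulate $\mu$ blocks of $b$ rounds. In any leftover rounds only expert 0 is awake.

For block $j$, draw a uniform sign $\xi_j$. If $\xi_j=1$, the awake literals are those of the $j$th clause. Otherwise they are those of a fresh random clause. In each round $t$ of the block, draw an independent sign $\zeta_t$ with mean $\beta\xi_j$. Awake literals lose $(1-\zeta_t)/2$, and expert 0 loses $(1+\zeta_t)/2$. The game has at most $k\mu+1$ lives.

With $a_t=1-2p_{0,t}\in[-1,1]$, Learner's loss is $(1-a_t\zeta_t)/2$. Define
$$V_j=\frac1b\sum_{t\text{ in block }j}a_t\xi_j,\qquad V=\frac1\mu\sum_{j=1}^\mu V_j.$$
Run the simulation $\mu$ times on the same formula, with fresh randomness each time. Output "typical" if $V\le\varepsilon/2$ in every run. This takes polynomial time.

**Nearly satisfiable formulas.** Fix an assignment that satisfies at least a $1-\varepsilon/8$ fraction of the clauses. Order the true literals first, then expert 0, then the false literals. This ordering plays $a_t=1$ if the awake clause is satisfied, and $a_t=-1$ otherwise. A fresh clause is unsatisfied with probability $\varepsilon$, so the value $V^*$ of $V$ for this ordering satisfies
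$$\mathbb EV^*\ge\tfrac12(1-\varepsilon/4)+\tfrac12(2\varepsilon-1)=7\varepsilon/8.$$

In block $j$ we have $\mathbb E[a_t\zeta_t]=\beta\,\mathbb E[a_t\xi_j]$, both for Learner and for the ordering. Learner's expected regret is therefore at least $(\beta\mu b/2)(\mathbb EV^*-\mathbb EV)$. By hypothesis, and because $b\ge T/(2\mu)$, it is at most
$$\varepsilon^2\sqrt{\mu T}/70\le\varepsilon^2\mu\sqrt b/48=\beta\mu b\,\varepsilon/8.$$
Hence $\mathbb EV\ge5\varepsilon/8$. As $V\le1$, each run has $V>\varepsilon/2$ with probability at least $\varepsilon/8$. The test outputs "typical" with probability at most $(1-\varepsilon/8)^\mu$, which is below $1/4$ for large $v$.

**Random formulas.** Consider one run. For either value of $\xi_j$, the clause shown in block $j$ is uniform and independent of the earlier blocks. Condition on this clause, on Learner's coins, and on the shown clauses and all signs of the earlier blocks. Then $\xi_j$ is still uniform, and $a_t$ is a function of the earlier signs $\zeta$ of block $j$.

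The conditional mean of $a_t\xi_j$ is thus at most the total variation distance between the laws of $b$ independent signs with means $\beta$ and $-\beta$. For one sign, the Kullback–Leibler divergence is $\beta\ln\frac{1+\beta}{1-\beta}\le4\beta^2$. By Pinsker's inequality, the distance is at most $\beta\sqrt{2b}<\varepsilon/4$.

So each $V_j\in[-1,1]$ has mean at most $\varepsilon/4$ given the past. The Azuma–Hoeffding inequality gives $\Pr[V>\varepsilon/2]\le e^{-\mu\varepsilon^2/32}$. By a union bound over the $\mu$ runs, the test outputs "typical" with probability $1-o(1)$. ∎

## C Proofs for Section 5

Write $\|H\|_\infty$ for the largest absolute value of an entry of $H$.

### C.1 Analysis of Algorithm 2

The first lemma is a form of the known strong concavity of the log-determinant (Christiano, 2014; Moridomi et al., 2017). We include the short proof.

**Lemma 4.** *For all $X\in\mathcal X_i$, we have $F_i(X)\le F_i(X_i)-\|X-X_i\|_\infty^2/8$.*

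*Proof.* Let $X\in\mathcal X$ and $P=I+X$. The second derivative of $F_i$ at $X$ in a symmetric direction $H$ is $-\|P^{-1/2}HP^{-1/2}\|_F^2$. The diagonal entries of $P$ are at most 2, so
$$|H_{ab}|=\bigl|(P^{1/2}e_a)^\top(P^{-1/2}HP^{-1/2})(P^{1/2}e_b)\bigr|\le2\|P^{-1/2}HP^{-1/2}\|_F.$$
The second derivative is therefore at most $-\|H\|_\infty^2/4$. At the maximizer $X_i$, the first derivative in any feasible direction is nonpositive. Taylor's theorem finishes the proof. ∎

**Lemma 5.** *Fix an epoch and $d$. If $X^*$ belongs to every $\mathcal X_i$, then $\sum_ig_i(X^*)\le71K/\Lambda^2$.*

*Proof.* Regard the last batch as closed when the game ends. Since $|U_i|\le\Lambda^2$ and records have at most $\Lambda$ elements,
$$|g_i(X)-g_i(X')|\le4\Lambda^5\|X-X'\|_\infty.$$
For $X\in\mathcal X_i$, write $z=\|X-X_i\|_\infty$. Lemma 4 gives
$$F_{i+1}(X)\le F_i(X_i)+\alpha g_i(X_i)+4\alpha\Lambda^5z-z^2/8\le F_i(X_i)+\alpha g_i(X_i)+32\alpha^2\Lambda^{10}.$$

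The sets $\mathcal X_i$ shrink. We may therefore apply this inequality with $X=X_{i+1}$ for each batch but the last, and with $X=X^*$ for the last. Also, $F_1(X_1)\le\operatorname{tr}X_1\le D$ and $\ln\det(I+X^*)\ge0$. Summing over at most $2K/\Lambda$ batches and dividing by $\alpha$, we obtain
$$\sum_ig_i(X^*)\le\frac D\alpha+\sum_ig_i(X_i)+32\alpha\Lambda^{10}\cdot\frac{2K}\Lambda.$$

The first term is at most $5K/\Lambda^2$, and the last equals $64K/\Lambda^2$. Every member of $U_i$ has score below $2\delta$ under $X_i$, and $\sum_i|U_i|\le K\Lambda$. So the middle term is at most $2K/\Lambda^2$. ∎

### C.2 Proof of Theorem 6

**Cost of the forecasts.** Fix $\pi$ and an epoch with $m'$ events, and apply Theorem 1. Call a succession $s$ in batch $i$ *exceptional* if it is not short, if it lies in a heavy window, or if its heir is not in $L_i^{d(s)}$. There are at most $2K/\Lambda$ successions of the first kind and $4K/\Lambda$ of the second.

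Consider a remaining exceptional succession, in batch $i$ and with label $d$. Its heir lies in $S_\tau\setminus L_i^d$ and dies during the batch, so it belongs to the set $U_i$ of list $d$. By Theorem 1(b), it contributes at least 1 to $g_i(X^d)$. Different successions in a batch have different heirs, and all scores are nonnegative. By Theorem 1(a), Lemma 5 applies to $X^d$. Hence there are at most $71K/\Lambda^2$ such successions for each $d$.

In all, at most $77K/\Lambda$ successions are exceptional. Each contributes at most $\ln((\Lambda+1)K)\le2\Lambda$ to $Q(\pi)$, for a total of at most $154K$.

The load constraint gives $|L_i^d|\le2^d\Lambda^{21}/\delta=2^d\Lambda^{24}$. Any other succession $s$ therefore contributes at most
$$\ln\bigl((\Lambda+1)2^{d(s)}\Lambda^{24}\bigr)\le d(s)\ln2+26\ln\Lambda.$$
By Theorem 1(c), and since $(\Lambda-1)\ln2\le\ln K+1$, the whole epoch contributes at most
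$$K\ln K+155K+27m'\ln\Lambda.$$
There are at most $1+m/(K\Lambda)$ epochs, and $\ln K\le\Lambda$. Summing over epochs gives
$$Q(\pi)\le K\ln K+155K+156m+27m\ln\Lambda.$$
The argument holds for every sequence of events, so it covers an adaptive Nature.

**Running time.** The set $\mathcal X_i$ is bounded, and it is defined by one semidefinite constraint and $\operatorname{poly}(K)$ linear constraints. It also contains a ball of inverse polynomial radius. To see this, let $\epsilon_0=1/(32DK\Lambda^3)$ and consider any symmetric matrix within entrywise distance $\epsilon_0$ of $I/2+\epsilon_0\mathbf 1\mathbf 1^\top$. It is positive semidefinite, because the perturbation has operator norm at most $D\epsilon_0<1/2$. Its entries lie in $[0,1]$. Loads involve only off-diagonal entries, so each load is at most $4\Lambda^2\cdot K\Lambda\cdot2\epsilon_0\le1$.

The function $F_i$ is concave, and its values and gradients on $\mathcal X$ are bounded by $\operatorname{poly}(K)$. The ellipsoid method (Grötschel et al., 1988) therefore finds, in $\operatorname{poly}(K)$ time, a matrix $\tilde X\in\mathcal X_i$ with
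$$F_i(\tilde X)\ge F_i(X_i)-\delta^2/(512\Lambda^6).$$
By Lemma 4, $\|\tilde X-X_i\|_\infty\le\delta/(8\Lambda^3)$, so scores under $\tilde X$ and $X_i$ differ by at most $\delta/2$. The list
$$\{x\in S_\tau:\operatorname{score}_\tau(x;\tilde X)\ge3\delta/2\}$$
then meets the requirement of Algorithm 2. Each batch needs $\Lambda$ such programs, and all other bookkeeping takes $\operatorname{poly}(K)$ time per event. ∎
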